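\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bwt}{\widetilde{\boldsymbol{w}}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Tracking over Multitask Graphs:\\ The Minimax Error of Distributed Adaptation on Every Network, within a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $N$ agents of a multitask network follow individual parameter vectors that are smooth over a graph and drift in time, while information travels one hop per iteration. This work characterizes the smallest worst-case mean-square deviation that any distributed strategy can attain. For smooth and strongly convex costs, and for every undirected communication graph, connected task graph, and noise profile, this limit equals the value of an explicit semidefinite program within a factor $O(\log N)$. The constant depends only on the condition number and the relative gradient noise. The upper bound is attained by a diffusion recursion with delayed multi-hop weights, designed from known model parameters. The lower bound holds for arbitrary strategies with unlimited messages, including when delay keeps them polynomially far from centralized performance. For uniform noise, we also derive closed-form bounds that match within $O(\log N)$ on vertex-transitive networks, and we find the exact order on grids. For drift of bounded speed, there are two further consequences. If related agents are linked and the tasks move per iteration no more than they differ across an average edge, two vectors per link and direction achieve centralized performance within $O(\log^3N)$. On large grids of dimension two or more, Laplacian-regularized diffusion with a common step-size can be polynomially suboptimal under every tuning.
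\end{abstract}

\section{Introduction}

Adaptive networks use constant step-sizes so that their agents can follow objectives that change with time~\cite{sayed}. In multitask networks, these objectives also differ from agent to agent~\cite{chen}. Nassif, Vlaski, Richard, and Sayed~\cite{part1,part2} studied tasks that vary smoothly over a graph, and proposed a diffusion strategy based on Laplacian regularization. For fixed tasks and small step-sizes, they expressed its mean-square deviation (MSD) in terms of the Laplacian spectrum, the regularization strength, and the data. Their aim was to quantify the benefit of cooperation and to guide the design of multitask strategies.

The performance of one strategy does not tell us how much benefit is available. With fixed tasks there is no positive limit, since an isolated agent can reach any accuracy by reducing its step-size. The question becomes meaningful once the tasks drift. A sample then helps an agent only if it comes from a similar task \emph{and} arrives before it is outdated. We ask what accuracy these two constraints permit on a given network, and which strategy attains it.

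Earlier works address parts of this question. Vlaski, Rizk, and Sayed~\cite{vlaski} bound the tracking error of multitask diffusion from above, and decentralized tracking of a common model is analyzed in~\cite{abrar}. Guarantees for fixed graph-related tasks appear in~\cite{wang,wan}. Minimax rates for smooth graph signals are known for centralized estimation on grid-like graphs~\cite{sadhanala,kirichenko,green}. Recent lower bounds concern a single drifting learner~\cite{khodadadian} or a fixed common task~\cite{kluger,tyurin}. Two works are especially close to ours. Even, Massouli\'e, and Scaman~\cite{even} treat fixed tasks with known pairwise dissimilarities and no delay. They show that the speedup of a \emph{given} agent is governed by the number of agents similar to it, and they bound the network error from above by a bias--variance cost over stochastic matrices. Berthier, Bach, and Gaillard~\cite{berthier} use the volume of graph balls as a limit for gossip averaging of one fixed mean. We are not aware of a characterization that combines smoothness, drift, and delay on general networks.

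We give such a characterization, within a factor $O(\log N)$, for smooth and strongly convex costs. The main difficulty is the lower bound. All agents share one smoothness budget, so a single environment must be hard for all of them, although they see different data and reach different accuracies. Moreover, the Laplacian eigenvectors do not decouple the problem when information is delayed. We build the environment from a sequential guessing game, whose entropy pays for all levels of accuracy at once. For the upper bound, we turn any causal averaging rule into a stable stochastic gradient recursion by adding its reversed links.

\noindent\textbf{Notation.} Boldface marks random quantities, $\|\cdot\|$ is the Euclidean or spectral norm, $(x)_+=\max\{x,0\}$, and logarithms are natural unless a base is shown. The letter $c$ denotes a positive universal constant. The letter $C$ denotes a constant that depends only on the parameters $\kappa$ and $\beta$ introduced below. Both may change between statements.

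\section{Distributed tracking under smoothness priors}

\subsection{Problem formulation and adaptive strategy}

Two graphs are defined on a set of $N\geq2$ agents. The \emph{task graph} is connected, with symmetric weights $a_{k\ell}\geq0$ and Laplacian $L$. The smoothness of a collection $F=(f_1,\ldots,f_N)$ of vectors in any Euclidean space is measured by
\begin{equation}
S(F)\triangleq\frac12\sum_{k,\ell}a_{k\ell}\|f_k-f_\ell\|^2 .
\end{equation}
The \emph{communication graph} is undirected, with hop distance $d(k,\ell)$ and balls $\cB_k(r)=\{\ell:d(k,\ell)\leq r\}$. The two graphs coincide in~\cite{part1,part2}. Letting them differ allows us to treat centralized processing as the case of a complete communication graph.

At time $i\geq1$, agent $k$ has a cost $J_{k,i}:\mathbb{R}^M\to\mathbb{R}$ with minimizer $\bw^o_{k,i}$. The costs may be random. We write $\bw^o_i=(\bw^o_{1,i},\ldots,\bw^o_{N,i})$.

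\begin{assumption}[Smoothness and drift]\label{as:tasks}
The minimizers have finite second moments. For given $\varepsilon>0$, $\delta>0$, and $h\in(0,1]$, and for all $k,i,j$,
\begin{equation}\label{eq:budgets}
\E\,S(\bw^o_i)\leq N\varepsilon^2,\qquad
\E\|\bw^o_{k,i}-\bw^o_{k,j}\|^2\leq\delta^2|i-j|^{2h}.
\end{equation}
\end{assumption}
\noindent The exponent $h=1$ describes drift of bounded speed, and $h=1/2$ covers zero-mean random walks.

At each time, agent $k$ commits to an estimate $\bw_{k,i}$ and then observes a stochastic approximation $\widehat{\nabla J}_{k,i}(\cdot)$ of its gradient. A \emph{distributed strategy} is any rule under which $\bw_{k,i}$ is a measurable function of a shared, independent random seed and of
\begin{equation}\label{eq:cone}
\big\{\widehat{\nabla J}_{\ell,i-t}(\cdot)\;:\;\max\{1,d(k,\ell)\}\leq t<i\big\}.
\end{equation}
Memory, computation, and message size are unrestricted. The strategy may depend on both graphs and on all parameters in the assumptions. An \emph{environment} is a choice of costs and gradient approximations that satisfies Assumption~\ref{as:tasks} and the two assumptions in Section~\ref{sec:assumptions}. We define
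\begin{equation}\label{eq:msd}
\MSD\triangleq\limsup_{T\to\infty}\frac1{NT}\sum_{i=1}^T\sum_{k=1}^N\E\|\bw^o_{k,i}-\bw_{k,i}\|^2,
\qquad
\MSD^\star\triangleq\inf_{\text{strategies}}\ \sup_{\text{environments}}\MSD .
\end{equation}
The value of $\MSD^\star$ for the complete communication graph is denoted by $\MSD^\star_{\cen}$.

A \emph{kernel} is a finitely supported array $p=\{p_{k\ell}(t)\}$, indexed by two agents and an integer delay, such that
\begin{equation}\label{eq:kernel}
p_{k\ell}(t)\geq0,\qquad\sum_{\ell,t}p_{k\ell}(t)=1,\qquad p_{k\ell}(t)=0\ \text{ if }t<\max\{1,d(k,\ell)\}.
\end{equation}
With each kernel we associate the \emph{delayed diffusion} strategy
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
\bw_{k,i}&=\frac1{\pi_k}\sum_{\ell,t}\Big(p_{k\ell}(t)\,\bpsi_{\ell,i-t}+p_{\ell k}(t)\,\bw_{\ell,i-t}\Big),\\
\bpsi_{k,i}&=\bw_{k,i}-\mu\,\widehat{\nabla J}_{k,i}(\bw_{k,i}),
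\end{aligned}
\right.
\end{equation}
where $\pi_k=1+\sum_{\ell,t}p_{\ell k}(t)$, and all iterates are zero for $i\leq0$. Each agent evaluates one stochastic gradient per iteration. Iterates of distant agents are relayed, and~\eqref{eq:kernel} ensures that they arrive in time.

\subsection{Summary of main results}

For a kernel $p$, let $\eta(p)$ be the smallest $\eta\geq0$ such that
\begin{equation}\label{eq:eta}
\sum_{k,\ell,t}p_{k\ell}(t)(x_k-x_\ell)^2\leq\eta\,x^\top Lx\qquad\text{for all }x\in\mathbb{R}^N .
\end{equation}
With $\sigma_\ell^2$ denoting the gradient noise level at agent $\ell$, define
\begin{equation}\label{eq:R}
\boxed{\ \cR\triangleq\min_p\Big\{\underbrace{\varepsilon^2\eta(p)}_{\text{task mismatch}}
+\underbrace{\frac{\delta^2}{N}\sum_{k,\ell,t}t^{2h}p_{k\ell}(t)}_{\text{lag}}
+\underbrace{\frac1N\sum_{k,\ell,t}\sigma_\ell^2\,p_{k\ell}(t)^2}_{\text{gradient noise}}\Big\}\ }
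\end{equation}
Our main result, Theorem~\ref{th:main}, states that under Assumptions~\ref{as:tasks}--\ref{as:noise},
\begin{equation}
\frac{c\,\cR}{\log(2N)}\leq\MSD^\star\leq C\,\cR .
\end{equation}
No parameter is required to be small, and the constants do not depend on the graphs, the noise profile, or $M$.

The remaining results evaluate this limit. For uniform noise, Theorem~\ref{th:closed} bounds it on both sides in terms of the graph filter $(I+\eta L)^{-1}$, and Theorem~\ref{th:grid} gives its exact order on grids. For $h=1$, the comparison with centralized processing depends on the ratio $\delta/\varepsilon$. When task edges are communication links and $\delta^2\Tr(L)\leq N\varepsilon^2$, the loss is at most polylogarithmic, even with short messages (Theorem~\ref{th:short}). When $\delta\gg\varepsilon$, the loss on a grid can be a power of $\delta/\varepsilon$, whatever the message size.

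\subsection{Modeling assumptions}\label{sec:assumptions}

The conditions on the costs and the noise are of the type used in~\cite{part2,vlaski}. The costs are scaled so that their common strong convexity bound is one.

\begin{assumption}[Strong convexity]\label{as:convex}
Each $J_{k,i}$ is twice continuously differentiable, and $I_M\leq\nabla^2J_{k,i}(w)\leq\kappa I_M$ for all $w$, where $\kappa\geq1$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
Let $\cF_{i-1}$ be generated by the seed, the entire sequence of costs, and the observations before time $i$. For $\cF_{i-1}$-measurable points $\bw_{k,i}$, the noise $\bs_{k,i}\triangleq\nabla J_{k,i}(\bw_{k,i})-\widehat{\nabla J}_{k,i}(\bw_{k,i})$ satisfies
\begin{gather}
\E[\bs_{k,i}|\cF_{i-1}]=0,\qquad\E[\bs_{k,i}^\top\bs_{\ell,i}|\cF_{i-1}]=0\quad(k\neq\ell),\\
\E[\|\bs_{k,i}\|^2|\cF_{i-1}]\leq\sigma_k^2+\beta^2\|\bw^o_{k,i}-\bw_{k,i}\|^2,
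\end{gather}
for given $\sigma_k>0$ and $\beta\geq0$.
\end{assumption}

\section{Network error dynamics}

\subsection{Error recursion}

Let $\bwt_{k,i}=\bw^o_{k,i}-\bw_{k,i}$, and set $\bw^o_{k,i}=\bs_{k,i}=0$ for $i\leq0$. We fix $\mu=1/\kappa$. The step-size need not be small, because the kernel does the averaging. Integrating the Hessian along the segment from $\bw^o_{k,i}$ to $\bw_{k,i}$ gives
\begin{equation}
\bw^o_{k,i}-\bpsi_{k,i}=\boldsymbol{G}_{k,i}\bwt_{k,i}-\mu\bs_{k,i},\qquad\|\boldsymbol{G}_{k,i}\|\leq1-\mu .
\end{equation}
Substitution into~\eqref{eq:alg} yields, for $i\geq1$,
\begin{align}
\pi_k\bwt_{k,i}={}&\sum_{\ell,t}p_{k\ell}(t)\big(\boldsymbol{G}_{\ell,i-t}\bwt_{\ell,i-t}+\bw^o_{k,i}-\bw^o_{\ell,i-t}-\mu\bs_{\ell,i-t}\big)\nonumber\\
&+\sum_{\ell,t}p_{\ell k}(t)\big(\bwt_{\ell,i-t}+\bw^o_{k,i}-\bw^o_{\ell,i-t}\big).\label{eq:error}
\end{align}
Many agents may rely on the same source and inherit its error. The reversed links in the second line pull that source toward the agents that use it. They carry no fresh gradient noise, which matters when the noise levels are unequal.

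\subsection{Size of the mean-square error}

For a kernel $p$ and a collection $F$, let
\begin{equation}\label{eq:cost}
\cC_k(p,F)\triangleq\sum_{\ell,t}\Big[p_{k\ell}(t)\big(\|f_k-f_\ell\|^2+\delta^2t^{2h}\big)+\sigma_\ell^2p_{k\ell}(t)^2\Big],
\qquad\cC(p,F)\triangleq\frac1N\sum_k\cC_k(p,F).
\end{equation}
Let $n_0=\max\{1,\lceil4\beta^2\rceil\}$, and define the smoothed kernel $\bar p_{k\ell}(t)=n_0^{-1}\sum_{u=0}^{n_0-1}p_{k\ell}(t-u)$.

\begin{lemma}[Performance of delayed diffusion]\label{lem:upper}
Under Assumptions~\ref{as:tasks}--\ref{as:noise}, for any kernel $p$, strategy~\eqref{eq:alg} with kernel $\bar p$ and $\mu=1/\kappa$ satisfies
\begin{equation}\label{eq:upper}
\frac1{NT}\sum_{i=1}^T\sum_k\E\|\bwt_{k,i}\|^2\leq\frac{128\kappa^2n_0^2}{T}\sum_{i=1}^T\E\,\cC(p,\bw^o_i)+O(1/T),
\end{equation}
where the last term depends on the kernel and the environment.
\end{lemma}
\begin{proof}
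See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Selection of the weights}

Call $F$ \emph{admissible} if $S(F)\leq N\varepsilon^2$, and let $R_k(F)\triangleq\inf_p\cC_k(p,F)$. This is the cost that agent $k$ would pay if it knew the distances between the tasks and chose its weights accordingly.

\begin{lemma}[Dual form]\label{lem:dual}
Problem~\eqref{eq:R} can be restricted to delays with $\delta^2t^{2h}\leq\delta^2+2\max_k\sigma_k^2$, and is then a finite semidefinite program. Moreover,
\begin{equation}\label{eq:dual}
\cR=\min_p\ \max_{F\ \mathrm{admissible}}\cC(p,F)=\max_{F\ \mathrm{admissible}}\frac1N\sum_kR_k(F).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}. The interchange of minimum and maximum is of the kind used in robust filtering~\cite{verdu}.
\end{proof}

\section{Mean-square-error performance limit}

Relation~\eqref{eq:dual} identifies a collection $F$ that is hard for averaging rules. We must convert it into an environment that is hard for every strategy. Our environments are sums of independent Gaussian layers. Layer $j$ has amplitude $\alpha_j$, is renewed every $r_j$ iterations, and has spatial correlations $\langle\phi_k^j,\phi_\ell^j\rangle$.

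\begin{lemma}[Layered environments]\label{lem:bayes}
For $j=1,\ldots,K$, let $\alpha_j>0$, let $r_j\geq1$ be an integer, and let $\phi^j=(\phi^j_1,\ldots,\phi^j_N)$ be a collection of unit vectors. Suppose that
\begin{equation}\label{eq:layers}
\sum_j\alpha_j^2S(\phi^j)\leq N\varepsilon^2,\qquad\sum_j\alpha_j^2r_j^{-2h}\leq\delta^2 .
\end{equation}
Then
\begin{equation}\label{eq:bayes}
\MSD^\star\geq\frac1{128N}\sum_k\ \max_{j,\ \|v\|=1}\
\frac{\alpha_j^2\langle v,\phi^j_k\rangle^2}{1+\alpha_j^2(r_j-1)\sum_{\ell\in\cB_k(r_j)}\sigma_\ell^{-2}\langle v,\phi^j_\ell\rangle^2}.
\end{equation}
In particular, $\MSD^\star\geq\delta^2/128$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bayes}.
\end{proof}

To keep the denominator in~\eqref{eq:bayes} small, agents that are far apart in $F$ should be uncorrelated. Since the values $R_k(F)$ vary across the network, we need this property at about $\log N$ scales. Paying a logarithmic factor in smoothness at each scale would cost $\log^2N$. The next lemma pays it only once.

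\begin{lemma}[Decorrelation at all scales]\label{lem:scales}
Let $F$ be any collection, let $\rho_0>0$, and let $\rho_j=2^{-j}\rho_0$ for $j=1,\ldots,K$. There exist unit vectors $\phi^j_k$ such that
\begin{gather}
\langle\phi^j_k,\phi^j_\ell\rangle=0\quad\text{whenever }\|f_k-f_\ell\|\geq4\rho_j,\label{eq:orth}\\
\sum_{j=1}^K\rho_j^2\,S(\phi^j)\leq(160\log N+16K)\,S(F).\label{eq:energy}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scales}.
\end{proof}

\noindent Localization at a single scale underlies the higher-order Cheeger inequalities~\cite{lot}, and a single logarithm across all scales is familiar from tree embeddings~\cite{frt}. Our proof borrows from stochastic localization~\cite{eldan,elalaoui} the idea of charging Gaussian observations to an entropy budget. It also uses a chain inequality for the Hellinger distance, in the spirit of~\cite{jayram}.

\begin{theorem}[Minimax tracking performance]\label{th:main}
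Under Assumptions~\ref{as:tasks}--\ref{as:noise}, for every connected task graph, every undirected communication graph, and every $M\geq1$,
\begin{equation}\label{eq:main}
\frac{c\,\cR}{\log(2N)}\leq\MSD^\star\leq128\kappa^2n_0^2\,\cR .
\end{equation}
The upper bound is achieved by strategy~\eqref{eq:alg} with $\mu=1/\kappa$ and kernel $\bar p$, where $p$ solves~\eqref{eq:R}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Thus nonlinear processing, time-varying rules, and the exchange of raw data can improve on the worst-case error of~\eqref{eq:alg} by at most a factor $C\log(2N)$. The logarithm in~\eqref{eq:main} cannot be reduced in general. Appendix~\ref{app:main} gives arbitrarily large networks, with $\kappa=1$ and $\beta=0$, on which $\cR\geq c\log N\cdot\MSD^\star$.

\section{Benefit of cooperation}

\subsection{Closed-form expression under uniform noise}

For uniform quadratic costs, the regularized solution in~\cite{part2} is obtained by passing the tasks through the low-pass graph filter
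\begin{equation}
\Phi\triangleq(I_N+\eta L)^{-1},\qquad\eta>0 .
\end{equation}
The same filter describes the limit over all strategies. The matrix $\Phi$ is symmetric and stochastic, with positive entries. For a set $U$ of agents, write $\Phi_k(U)=\sum_{y\in U}\Phi_{ky}$, and define the \emph{cooperation volume}
\begin{equation}\label{eq:volume}
V_k(\eta,r)\triangleq\min\Big\{\sum_{\ell\in\cB_k(r)}\Phi_\ell(U)\;:\;\Phi_k(U)\geq\tfrac12\Big\}.
\end{equation}
It is a soft count of the agents within $r$ hops whose impulse responses overlap that of agent $k$. It tends to one as $\eta\to0$, and is of order $|\cB_k(r)|$ as $\eta\to\infty$. Let $V_{\rm med}$ be the $\lceil N/2\rceil$-th smallest of the $V_k$, and let $V_{\rm har}$ be their harmonic mean. For a function $V(\eta,r)$, set
\begin{equation}\label{eq:Psi}
\Psi[V]\triangleq\inf_{\eta>0,\ r\in\{1,2,\ldots\}}\Big\{\eta\varepsilon^2+\delta^2r^{2h}+\frac{\sigma^2}{r\,V(\eta,r)}\Big\}.
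\end{equation}

\begin{theorem}[Closed-form bounds]\label{th:closed}
Under the conditions of Theorem~\ref{th:main}, if $\sigma_k=\sigma$ for all $k$, then
\begin{equation}
\frac{c\,\Psi[V_{\rm med}]}{\log(2N)}\leq\MSD^\star\leq C\,\Psi[V_{\rm har}] .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

\noindent The two sides match within $O(\log N)$ whenever $V_{\rm med}/V_{\rm har}$ is bounded uniformly in $\eta$ and $r$. This ratio equals one when the common automorphisms of the two graphs act transitively on the agents.

\subsection{Performance relative to centralized processing}

The optimal kernel may require agents to relay many vectors. This is unnecessary, up to logarithmic factors, when the drift per iteration does not exceed the typical difference that~\eqref{eq:budgets} allows across an edge.

\begin{theorem}[Slow drift and short messages]\label{th:short}
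Under the conditions of Theorem~\ref{th:main}, suppose that $h=1$, that every edge of the task graph is a communication link, and that
\begin{equation}\label{eq:slow}
\delta^2\,\Tr(L)\leq N\varepsilon^2 .
\end{equation}
There is a strategy of the form~\eqref{eq:alg}, with a kernel drawn at random once, that sends at most two vectors of $\mathbb{R}^M$ per link, direction, and iteration, and satisfies in every environment
\begin{equation}
\MSD\leq C\log^3(2N)\,\MSD^\star_{\cen}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

\section{Illustrative examples}

Throughout this section, $\sigma_k=\sigma$ for all $k$.

\subsection{Grid networks}

We write $\asymp$ for equality up to constants that depend only on $\kappa$, $\beta$, and the dimension $q$ of the grid.

\begin{theorem}[Exact order on grids]\label{th:grid}
Let both graphs be the grid $\{1,\ldots,n\}^q$ with unit weights. Under Assumptions~\ref{as:tasks}--\ref{as:noise} with uniform noise,
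\begin{equation}\label{eq:grid}
\MSD^\star\asymp\min_{1\leq m\leq n,\ r\geq m}\Big\{\varepsilon^2(m-1)^2+\delta^2r^{2h}+\frac{\sigma^2}{r\,m^q}\Big\},
\end{equation}
where $m$ and $r$ are integers. The same relation holds for $\MSD^\star_{\cen}$ with $r\geq m$ replaced by $r\geq1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

Take $h=1$ and $\bar\varepsilon=\max\{\varepsilon,\delta\}$. Balancing the three terms gives
\begin{equation}\label{eq:rates}
\MSD^\star\asymp\big(\sigma^2\delta\,\bar\varepsilon^{\,q}\big)^{\frac2{q+3}},\qquad
\MSD^\star_{\cen}\asymp\big(\sigma^2\delta\,\varepsilon^{q}\big)^{\frac2{q+3}}.
\end{equation}
The first expression applies when its value lies in $[\bar\varepsilon^2,n^2\bar\varepsilon^2]$, and the second when its value lies in $[\bar\varepsilon^2,n^2\varepsilon^2]$. In this range, one hop of delay acts like a task difference of size $\delta$. For $\delta>\varepsilon$, every distributed strategy loses a factor of order at least $(\delta/\varepsilon)^{2q/(q+3)}$. Condition~\eqref{eq:slow} therefore cannot be dropped from Theorem~\ref{th:short}.

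\subsection{Comparison with Laplacian-regularized diffusion}

In our time indexing, the strategy of~\cite{part1,part2} is
\begin{equation}\label{eq:old}
\bw_{k,i+1}=\sum_\ell b_{k\ell}\big(\bw_{\ell,i}-\mu\widehat{\nabla J}_{\ell,i}(\bw_{\ell,i})\big),\qquad\bw_{k,1}=0,
\end{equation}
with $[b_{k\ell}]=I_N-\mu\eta L$.

\begin{lemma}[Error floor of one-hop diffusion]\label{lem:floor}
Let $h=1$ and $\delta\leq\sigma$. Suppose that every row of $[b_{k\ell}]$ sums to one and has at most $\Delta+1$ nonzero entries. There is an environment with identical tasks in which~\eqref{eq:old} has $\MSD\geq\delta\sigma/(\Delta+1)$ for every $\mu>0$.
\end{lemma}
\begin{proof}
Use the quadratic costs and Gaussian noise in~\eqref{eq:location}, with $w^o_{k,i}=\delta(i-1)e$. Then
\[
\bwt_{k,i+1}=\delta e+\sum_\ell b_{k\ell}\big((1-\mu)\bwt_{\ell,i}-\mu\bs_{\ell,i}\big).
\]
The latest noise term alone has variance $\mu^2\sigma^2\sum_\ell b_{k\ell}^2\geq\mu^2\sigma^2/(\Delta+1)$, which settles the case $\mu\geq2$. For $\mu<2$, the mean error is the same at all agents and converges to $\delta e/\mu$. Hence $\MSD\geq\delta^2/\mu^2+\mu^2\sigma^2/(\Delta+1)\geq2\delta\sigma/\sqrt{\Delta+1}$.
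\end{proof}

On a sufficiently large grid with $\varepsilon\leq\delta\leq\sigma$, expression~\eqref{eq:rates} becomes $\sigma^2(\delta/\sigma)^{2(q+1)/(q+3)}$. Every tuning of $\mu$ and $\eta$ in~\eqref{eq:old} is then worse than the optimum by a factor of order at least $(\sigma/\delta)^{(q-1)/(q+3)}$. The gap is wider when both graphs are a bounded-degree expander with unit weights and $N$ of order $\sigma^2/\delta^2$. There, the kernel with weights $1/N$ at a delay equal to the diameter gives $\MSD^\star=O(\delta^2\log^2N)$, while~\eqref{eq:old} remains at order $\delta\sigma$ or above.

\section{Conclusion}

For smooth and strongly convex costs, we characterized the minimax error of distributed multitask tracking on every undirected network, within a factor $O(\log N)$. The limit is set by a convex trade-off among task mismatch, lag, and gradient noise, and a delayed diffusion strategy attains it within that factor. The exact order was obtained for grids. Our designs require knowledge of the graphs and the model parameters, and on general graphs we established short messages only under the conditions of Theorem~\ref{th:short}. A constant-factor characterization for all networks, and the effect of limited bandwidth under fast drift, remain open.

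\appendices

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

The entries of $\bar p$ are at most $1/n_0$. Passing from $p$ to $\bar p$ leaves the mismatch term in~\eqref{eq:cost} unchanged, and by convexity does not increase the noise term. It multiplies the lag term by at most $n_0^2$, since $t+n_0-1\leq n_0t$. It is therefore enough to prove~\eqref{eq:upper}, without the factor $n_0^2$, for strategy~\eqref{eq:alg} run with a kernel $p$ satisfying $\beta^2p_{k\ell}(t)\leq1/4$.

All iterates have finite second moments, by induction. Let
\[
X^2=\sum_{i=1}^T\sum_k\E\|\bwt_{k,i}\|^2,\qquad
Y^2=\sum_{i=1}^T\sum_k(\pi_k-1)\E\|\bwt_{k,i}\|^2,\qquad
Q=\sum_{k,\ell,t}\sigma_\ell^2p_{k\ell}(t)^2 .
\]
For random vectors $\boldsymbol z$ indexed by $(i,k,\ell,t)$, consider the seminorm
\[
\Big(\sum_{i=1}^T\sum_{k,\ell,t}p_{k\ell}(t)\,\E\|\boldsymbol z\|^2\Big)^{1/2}.
\]
The families $\bwt_{k,i}$ and $\bwt_{k,i-t}$ have seminorm at most $X$. The families $\bwt_{\ell,i}$ and $\bwt_{\ell,i-t}$ have seminorm at most $Y$. By~\eqref{eq:budgets}, both $\bw^o_{k,i}-\bw^o_{\ell,i-t}$ and $\bw^o_{\ell,i}-\bw^o_{k,i-t}$ have seminorm at most $B$, where
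\[
B^2=2\sum_{i=1}^T\sum_{k,\ell,t}p_{k\ell}(t)\big(\E\|\bw^o_{k,i}-\bw^o_{\ell,i}\|^2+\delta^2t^{2h}\big)+B_0 .
\]
Here $B_0$ accounts for the finitely many terms with $i\leq t$ and does not depend on $T$. Distinct noise vectors are orthogonal in mean square by Assumption~\ref{as:noise}, so
\[
\sum_{i=1}^T\sum_k\E\Big\|\sum_{\ell,t}p_{k\ell}(t)\bs_{\ell,i-t}\Big\|^2
=\sum_{i=1}^T\sum_{k,\ell,t}p_{k\ell}(t)^2\,\E\|\bs_{\ell,i-t}\|^2\leq TQ+\frac{Y^2}4 .
\]

Take the inner product of~\eqref{eq:error} with $\bwt_{k,i}$, take expectations, and sum over $k$ and $i\leq T$. Exchange the names of $k$ and $\ell$ in the terms from the second line. The Cauchy--Schwarz inequality gives
\[
X^2+Y^2\leq(1-\mu)XY+XY+(X+Y)B+\mu X\big(\sqrt{TQ}+Y/2\big).
\]
Set $Z^2=X^2+Y^2$. The terms in $XY$ add up to $(2-\mu/2)XY\leq(1-\mu/4)Z^2$. Thus $(\mu/4)Z\leq\sqrt2B+\mu\sqrt{TQ}$, and
\[
X^2\leq Z^2\leq64\kappa^2B^2+32TQ .
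\]
Dividing by $NT$ completes the proof.

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

The cost $\cC(p,F)$ depends on $F$ only through the Gram matrix $\Gamma$ of the centered collection, and it is affine in $\Gamma$. Admissible collections correspond to the positive semidefinite $\Gamma$ with $\Gamma\mathbf 1=0$ and $\Tr(L\Gamma)\leq N\varepsilon^2$. This set is convex, and it is compact because the task graph is connected.

Applying~\eqref{eq:eta} to each coordinate shows that the mismatch term in $\cC(p,F)$ is at most $\varepsilon^2\eta(p)$. A scaled extremal vector in~\eqref{eq:eta} gives equality. Hence the objective in~\eqref{eq:R} is $\max_F\cC(p,F)$.

We use the following minimax theorem~\cite{sion}. Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. If $g(x,y)$ is real-valued, continuous and concave in $x$, and convex in $y$, then $\inf_y\max_xg=\max_x\inf_yg$. It applies here because $\cC$ is convex in $p$. The infimum over $p$ separates across agents, which gives~\eqref{eq:dual} with an infimum in place of the minimum.

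For fixed $F$, the first-order conditions show that $\cC_k$ is minimized by
\[
p_{k\ell}(t)=\frac{\big(\lambda_k-\|f_k-f_\ell\|^2-\delta^2t^{2h}\big)_+}{2\sigma_\ell^2},\qquad t\geq\max\{1,d(k,\ell)\},
\]
where $\lambda_k$ makes the weights sum to one. Since $p_{kk}(1)\leq1$, we have $\lambda_k\leq\delta^2+2\sigma_k^2$. The stated restriction on the delays therefore leaves every $R_k(F)$ unchanged. By the minimax theorem, it also leaves $\cR$ unchanged. The restricted problem has a convex quadratic objective in $(p,\eta)$, linear constraints, and the linear matrix inequality~\eqref{eq:eta}. Its minimum is attained because the restricted kernels form a compact set.

\section{Proof of Lemma~\ref{lem:bayes}}\label{app:bayes}

Fix a unit vector $e\in\mathbb{R}^M$, and take
\begin{equation}\label{eq:location}
J_{k,i}(w)=\tfrac12\|w-\bw^o_{k,i}\|^2,\qquad
\widehat{\nabla J}_{k,i}(w)=w-\boldsymbol y_{k,i},\qquad
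\boldsymbol y_{k,i}=\bw^o_{k,i}+\sigma_k\boldsymbol\zeta_{k,i}\,e,
\end{equation}
where the $\boldsymbol\zeta_{k,i}$ are independent standard Gaussian variables. Assumptions~\ref{as:convex} and~\ref{as:noise} hold for all $\kappa$ and $\beta$. Observing the function $\widehat{\nabla J}_{k,i}$ is equivalent to observing $\boldsymbol y_{k,i}$.

For layer $j$, divide time into epochs of length $r_j$. If $i$ has position $u\in\{1,\ldots,r_j\}$ in its epoch, let $b_j(i)=\min\{u,r_j+1-u\}/(2r_j)$. With independent standard Gaussian vectors $\boldsymbol g_{j,m}$, define
\[
\bw^o_{k,i}=e\sum_j\alpha_j\,b_j(i)\,\big\langle\boldsymbol g_{j,\lceil i/r_j\rceil},\phi_k^j\big\rangle .
\]
Since $b_j\leq1/2$, the first condition in~\eqref{eq:layers} gives the smoothness bound in~\eqref{eq:budgets}.

Now let $i'-i=t\geq1$. Within an epoch, $|b_j(i)-b_j(i')|\leq\min\{1,t/r_j\}$. Across epochs,
\[
b_j(i)+b_j(i')\leq\min\{1,(t+1)/(2r_j)\}\leq\min\{1,t/r_j\}.
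\]
In both cases, the increment of layer $j$ has variance at most $\alpha_j^2(t/r_j)^{2h}$. The layers are independent, so the second condition in~\eqref{eq:layers} gives the drift bound.

Fix $k$, $i$, $j$, and a unit vector $v$, and let $\boldsymbol z=\langle\boldsymbol g_{j,\lceil i/r_j\rceil},v\rangle$. Reveal to agent $k$ all the vectors $\boldsymbol g$ except for this one coordinate. This can only reduce its minimum mean-square error. The observations in~\eqref{eq:cone} that still depend on $\boldsymbol z$ belong to the current epoch of layer $j$. They come from agents in $\cB_k(r_j)$, with at most $r_j-1$ observations from each. In an observation from agent $\ell$, the coefficient of $\boldsymbol z$ has magnitude at most $\alpha_j|\langle v,\phi^j_\ell\rangle|$. The posterior of $\boldsymbol z$ is therefore Gaussian, with precision at most the denominator in~\eqref{eq:bayes}.

The coefficient of $\boldsymbol z$ in $\bw^o_{k,i}$ is $\alpha_jb_j(i)\langle v,\phi_k^j\rangle$, and $b_j(i)\geq1/8$ for at least half of the positions in each epoch. Averaging over time and over agents proves~\eqref{eq:bayes}. The last claim follows from one layer with $\alpha_1=\delta$, $r_1=1$, and identical vectors $\phi_k^1$.

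\section{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

If $S(F)=0$, all $f_k$ coincide and identical vectors suffice. Otherwise, let
\[
\xi_k=\sum_\ell a_{k\ell}\|f_k-f_\ell\|^2,\qquad\nu_k=\frac{\xi_k}{4S(F)}+\frac1{2N}.
\]
Then $\nu$ is a probability vector with positive entries.

\emph{The game.} A hidden agent $\bk$ is drawn from $\nu$. An observer asks questions in stages $j=1,\ldots,K$, and updates its posterior distribution of $\bk$ after each answer. In stage $j$, it chooses the next question as follows.
\begin{itemize}
\item Suppose that, for some agent $y$, the set $\{k:\|f_k-f_y\|\leq\rho_j\}$ has posterior probability at least $1/2$. The observer takes the first such $y$ and asks a \emph{binary question}. The answer is ``yes'' with probability $\cos^2\vartheta(\|f_{\bk}-f_y\|)$, where
\[
\vartheta(x)=\frac\pi2\min\{1,(x/\rho_j-1)_+\}.
\]
\item Otherwise, it asks a \emph{Gaussian question}. The answer is $f_{\bk}$ plus fresh Gaussian noise with covariance $\rho_j^2I$.
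\end{itemize}
A stage ends at its first ``yes.'' Each question is a deterministic function of the preceding answers.

For a given question in stage $j$, let $g_k$ be the square root of the density of its answer when $\bk=k$. For a Gaussian question,
\begin{equation}\label{eq:gauss}
\|g_k-g_\ell\|_{L^2}^2=2\Big(1-e^{-\|f_k-f_\ell\|^2/(8\rho_j^2)}\Big).
\end{equation}
For a binary question, $g_k$ has the form $(\cos\vartheta,\sin\vartheta)$, and $\vartheta$ is $\pi/(2\rho_j)$-Lipschitz. In both cases,
\begin{equation}\label{eq:onequestion}
\|g_k-g_\ell\|_{L^2}^2\leq3\|f_k-f_\ell\|^2/\rho_j^2 .
\end{equation}

\emph{Length of the game.} Given the past answers, a binary question receives a ``yes'' with probability at least $1/2$. There are at most $K$ such answers, so the expected number of binary questions is at most $2K$.

When a Gaussian question is asked, two independent draws $\bk,\bk'$ from the current posterior satisfy $\|f_{\bk}-f_{\bk'}\|>\rho_j$ with probability at least $1/2$. Let $\bar g^2$ be the posterior mixture of the densities $g_k^2$. Given the past answers, the mutual information between $\bk$ and the new answer is
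\[
\E\,D_{\rm KL}(g_{\bk}^2\,\|\,\bar g^2)\geq\E\|g_{\bk}-\bar g\|_{L^2}^2\geq\frac12\E\|g_{\bk}-g_{\bk'}\|_{L^2}^2\geq\frac{1-e^{-1/8}}2>\frac1{20}.
\]
The first inequality is the standard comparison of relative entropy with squared Hellinger distance. The second holds because the mean minimizes the mean-square distance, and the third follows from~\eqref{eq:gauss}. By the chain rule, the expected sum of these conditional informations is at most the entropy of $\bk$, which is at most $\log N$.

Let $\bn_j$ be the number of questions in stage $j$, and let $\bn=\sum_j\bn_j$. Writing $\E_k$ for expectation given $\bk=k$, we have shown that
\begin{equation}\label{eq:length}
\sum_k\nu_k\,\E_k\bn\leq20\log N+2K .
\end{equation}
In particular, the game ends almost surely for every value of $\bk$.

\emph{The vectors.} Let $\phi_k^j$ be the square root of the density, given $\bk=k$, of the sequence of answers up to the end of stage $j$. These are unit vectors in an $L^2$ space. For each $j$, they span a Euclidean space of dimension at most $N$.

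Each such sequence ends with a ``yes'' to a question whose center $y$ is determined by the sequence. Its density under $k$ is zero unless $\|f_k-f_y\|<2\rho_j$. Hence $\phi_k^j$ and $\phi_\ell^j$ have disjoint supports when $\|f_k-f_\ell\|\geq4\rho_j$, which proves~\eqref{eq:orth}.

Fix $j$, $k$, and $\ell$. Let $P^m_k$ be the density under $k$ of the first $m$ answers, stopped at the end of stage $j$, and let $A_m=\int\sqrt{P^m_kP^m_\ell}$. Then $A_0=1$. Also $A_m\to\langle\phi^j_k,\phi^j_\ell\rangle$, because the probability of not having stopped tends to zero under both laws. Integrating out answer $m+1$ gives
\[
A_m-A_{m+1}=\frac12\int\sqrt{P^m_kP^m_\ell}\;\|g_k-g_\ell\|_{L^2}^2 ,
\]
where the integral is over histories that have not stopped, and $g_k,g_\ell$ refer to the next question. Bound the geometric mean by the arithmetic mean, apply~\eqref{eq:onequestion}, and sum over $m$ to obtain
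\[
\|\phi^j_k-\phi^j_\ell\|^2\leq\frac32\|f_k-f_\ell\|^2\sum_{j'\leq j}\frac{\E_k\bn_{j'}+\E_\ell\bn_{j'}}{\rho_{j'}^2}.
\]
Since $\sum_{j\geq j'}\rho_j^2\leq\frac43\rho_{j'}^2$, it follows that
\[
\sum_j\rho_j^2\|\phi^j_k-\phi^j_\ell\|^2\leq2\|f_k-f_\ell\|^2(\E_k\bn+\E_\ell\bn).
\]
Multiplying by $a_{k\ell}/2$ and summing over $k$ and $\ell$ gives
\[
\sum_j\rho_j^2S(\phi^j)\leq2\sum_k\xi_k\E_k\bn\leq8S(F)\sum_k\nu_k\E_k\bn .
\]
Together with~\eqref{eq:length}, this proves~\eqref{eq:energy}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\emph{Upper bound.} If $p$ solves~\eqref{eq:R}, then~\eqref{eq:budgets} and~\eqref{eq:eta} give $\E\,\cC(p,\bw^o_i)\leq\cR$ for every $i$. The claim follows from Lemma~\ref{lem:upper}.

\emph{Lower bound.} For $\rho\geq\delta$, define $r(\rho)=\lceil(\rho/\delta)^{1/h}\rceil$, so that
\begin{equation}\label{eq:window}
\rho\leq\delta\,r(\rho)^h\leq2\rho .
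\end{equation}
If $\cR\leq264\delta^2$, the bound $\MSD^\star\geq\delta^2/128$ suffices. Otherwise, let $F$ attain the last maximum in~\eqref{eq:dual}, and set
\[
K=\lceil\log_4(2N)\rceil,\qquad\rho_j^2=\frac{4^{-j}N\cR}{33},\qquad\Lambda=160\log N+16K .
\]
Then $\cR/8<33\rho_K^2\leq\cR/2$, so every $\rho_j\geq\delta$. Take the vectors from Lemma~\ref{lem:scales}, with $r_j=r(\rho_j)$ and $\alpha_j^2=\rho_j^2/\Lambda$. The first condition in~\eqref{eq:layers} follows from~\eqref{eq:energy}. The second follows from~\eqref{eq:window} and $K\leq\Lambda$.

Assign agent $k$ to layer $j$ if $33\rho_j^2<R_k(F)\leq132\rho_j^2$. Since $R_k(F)\leq N\cR$, every unassigned agent has $R_k(F)\leq\cR/2$. The sum of $R_k(F)$ over the assigned agents is therefore at least $N\cR/2$.

For an agent $k$ assigned to layer $j$, let
\[
U=\{\ell\in\cB_k(r_j):\|f_k-f_\ell\|<4\rho_j\},\qquad\mathcal I=\sum_{\ell\in U}\sigma_\ell^{-2}.
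\]
The weights $p_{k\ell}(t)=\sigma_\ell^{-2}/(r_j\mathcal I)$, for $\ell\in U$ and $r_j\leq t<2r_j$, are feasible. By~\eqref{eq:window},
\[
33\rho_j^2<R_k(F)\leq16\rho_j^2+16\rho_j^2+\frac1{r_j\mathcal I},
\]
so $\rho_j^2r_j\mathcal I\leq1$. Choose $v=\phi_k^j$ in~\eqref{eq:bayes}. By~\eqref{eq:orth}, only agents in $U$ contribute to the denominator, which is thus at most two. The numerator is at least $R_k(F)/(132\Lambda)$. Summing over the assigned agents gives
\[
\MSD^\star\geq\frac{\cR}{256\cdot264\,\Lambda}\geq\frac{c\,\cR}{\log(2N)}.
\]

\emph{The logarithm is needed.} Let the task graph be the hypercube $\{0,1\}^n$ with unit weights, and let the communication graph be complete. Set
\[
\kappa=h=\varepsilon=1,\qquad\beta=0,\qquad\delta^2=1/n,\qquad\sigma_k^2=e^{n/8}/n .
\]
The eigenvalues of $L$ are $2j$ with multiplicity $\binom nj$. Let $\Pi$ project onto the eigenvalues at most $n/2$. Hoeffding's inequality gives $\Tr(\Pi)\leq Ne^{-n/8}$. With $\mu=1$, we have $\bpsi_{k,i}=\bw^o_{k,i}+\bs_{k,i}$. The error of the strategy $\bw_{k,i}=\sum_\ell\Pi_{k\ell}\bpsi_{\ell,i-1}$ splits into orthogonal mismatch, lag, and noise terms, whose normalized mean squares are at most $2/n$, $1/n$, and $1/n$. Hence $\MSD^\star\leq4/n$.

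On the other hand, the collection $f_k=\sqrt{2/n}\,k$, $k\in\{0,1\}^n$, is admissible. A pair $(\ell,t)$ with $\|f_k-f_\ell\|^2+\delta^2t^2\leq1/50$ has Hamming distance at most $n/100$ and $t\leq\sqrt n$. By the entropy bound on Hamming balls, there are at most $\sqrt n\,e^{0.06n}$ such pairs. If they receive at least half of the weight, the noise term in $\cC_k$ is at least $e^{0.065n}/(4n^{3/2})$. Otherwise, the other two terms add up to at least $1/100$. For large $n$, we conclude from~\eqref{eq:dual} that $\cR\geq1/100\geq(n/400)\,\MSD^\star$.

\section{Proof of Theorem~\ref{th:closed}}\label{app:closed}

\emph{Lower bound.} Let $\rho^2=\Psi[V_{\rm med}]/8$. By the last claim of Lemma~\ref{lem:bayes}, we may assume $\rho\geq\delta$. Take $\eta=\rho^2/\varepsilon^2$ and $r=r(\rho)$. The first two terms in~\eqref{eq:Psi} then add up to at most $5\rho^2$, so
\begin{equation}\label{eq:medbound}
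\rho^2\,r\,V_{\rm med}(\eta,r)\leq\sigma^2 .
\end{equation}
Define the unit vectors $\phi_k=(\sqrt{\Phi_{ky}})_{y=1}^N$. We bound their smoothness by an entropy argument, as is done for random walks in~\cite{bdky}. The $y$-th column $u$ of $\Phi$ is a positive probability vector with $\eta Lu=e_y-u$, where $e_y$ is the $y$-th basis vector. The inequality $(\sqrt a-\sqrt b)^2\leq\frac14(a-b)(\log a-\log b)$ gives
\[
S(\sqrt u)\leq\frac14(\log u)^\top Lu=\frac1{4\eta}\Big(\log u_y-\sum_ku_k\log u_k\Big)\leq\frac{\log N}{4\eta}.
\]
Summing over $y$ yields $S(\phi)\leq N\log N/(4\eta)$. A single layer with $\alpha^2=\rho^2/\log(2N)$ and epoch length $r$ therefore satisfies~\eqref{eq:layers}.

At least half of the agents have $V_k\leq V_{\rm med}$. For such an agent, let $U$ attain the minimum in~\eqref{eq:volume}, and let $v$ be the normalized restriction of $\phi_k$ to $U$. Then $\langle v,\phi_k\rangle^2=\Phi_k(U)\geq1/2$, and $\langle v,\phi_\ell\rangle^2\leq\Phi_\ell(U)$ by the Cauchy--Schwarz inequality. By~\eqref{eq:medbound}, the denominator in~\eqref{eq:bayes} is at most two. Thus $\MSD^\star\geq\alpha^2/1024$.

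\emph{Upper bound.} Fix $\eta$ and $r$. By symmetry, $\Phi_y(U)=\sum_{\ell\in U}\Phi_{\ell y}$. For each $y$, scan the balls $\cB_k(r)$ in decreasing order of $\Phi_y$-mass, and keep a ball if it is disjoint from those already kept. Every ball $\cB_k(r)$ meets a kept ball of at least its own mass, and we assign $k$ to one such ball. A \emph{cell} is a kept ball together with the agents assigned to it.

Cells have diameter at most $4r$. For each $y$, an agent lies in at most two cells. The cell $U_y(k)$ to which $k$ is assigned satisfies $\Phi_y(U_y(k))\geq\Phi_y(\cB_k(r))$.

For each $y$ and each of its cells $U$, let $z_{y,U}\in\mathbb{R}^N$ have entries $\Phi_{\ell y}/\sqrt{\Phi_y(U)}$ for $\ell\in U$, and zero elsewhere. The matrix $W=\sum_{y,U}z_{y,U}z_{y,U}^\top$ is symmetric and nonnegative, with row sums at most two. Hence $\|W\|\leq2$. For independent and identically distributed scalars, $\E(\boldsymbol x-\boldsymbol x')^2\leq2\E(\boldsymbol x-a)^2$ for every $a$. Applying this in each cell with $a=x_y$ gives
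\begin{equation}\label{eq:Wenergy}
\sum_{k,\ell}W_{k\ell}(x_k-x_\ell)^2\leq4\sum_{k,y}\Phi_{ky}(x_k-x_y)^2=8x^\top(I-\Phi)x\leq8\eta\,x^\top Lx .
\end{equation}

Let $H_k=\{y:\Phi_y(\cB_k(r))\geq V_k\Phi_{ky}\}$. Its complement satisfies $\sum_{\ell\in\cB_k(r)}\Phi_\ell(H_k^c)<V_k$, so~\eqref{eq:volume} implies $\Phi_k(H_k)>1/2$. Define
\[
u_k=\frac1{\Phi_k(H_k)}\sum_{y\in H_k}\frac{\Phi_{ky}}{\sqrt{\Phi_y(U_y(k))}}\;z_{y,U_y(k)} .
\]
This is a probability vector supported on $\cB_k(4r)$, and its $\ell$-th entry is at most $2W_{k\ell}$. Moreover,
\[
\|u_k\|^2\leq\frac{\|W\|}{\Phi_k(H_k)^2}\sum_{y\in H_k}\frac{\Phi_{ky}^2}{\Phi_y(U_y(k))}\leq\frac2{V_k\Phi_k(H_k)}\leq\frac4{V_k}.
\]
Let $p_{k\ell}(t)=[u_k]_\ell/r$ for $4r\leq t<5r$. By~\eqref{eq:Wenergy}, $\eta(p)\leq16\eta$, and therefore
\[
\cR\leq16\eta\varepsilon^2+25\delta^2r^{2h}+\frac{4\sigma^2}{r\,V_{\rm har}(\eta,r)}.
\]
Take the infimum over $\eta$ and $r$, and apply Theorem~\ref{th:main}.

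\section{Proof of Theorem~\ref{th:short}}\label{app:short}

Let $R_k^{\cen}$ and $\cR_{\cen}$ denote $R_k$ and $\cR$ for the complete communication graph. Fix an admissible $F$. Give each communication link $(k,\ell)$ the length $\|f_k-f_\ell\|+\delta$, and let $D$ be the resulting shortest-path metric. Then $D(k,\ell)\geq\|f_k-f_\ell\|$, and a shortest path has at most $D(k,\ell)/\delta$ hops. By~\eqref{eq:slow},
\begin{equation}\label{eq:Denergy}
\frac12\sum_{k,\ell}a_{k\ell}D(k,\ell)^2\leq2S(F)+\delta^2\Tr(L)\leq3N\varepsilon^2 .
\end{equation}
Let $\mathcal I_k(\rho)=\sum_{\ell:D(k,\ell)\leq\rho}\sigma_\ell^{-2}$, and let $\rho_k$ be the smallest $\rho\geq\delta$ with $\rho^3\mathcal I_k(\rho)\geq\delta$. Then
\begin{equation}\label{eq:radii}
\rho_\ell\leq\rho_k+D(k,\ell),\qquad\rho_k\leq\max\{\delta,(\delta\sigma_k^2)^{1/3}\}.
\end{equation}

\emph{Size of the radii.} Bourgain's theorem~\cite{bourgain} states that every $N$-point metric space embeds into Euclidean space with distortion $O(\log N)$. Thus there is a collection $F'$ with
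\[
D(k,\ell)/\gamma\leq\|f'_k-f'_\ell\|\leq D(k,\ell)/\sqrt3,\qquad1\leq\gamma=O(\log(2N)).
\]
It is admissible by~\eqref{eq:Denergy}.

Consider the pairs $(\ell,t)$, $t\geq1$, with $D(k,\ell)\leq\rho_k/2$ and $\delta t\leq\rho_k/2$. If any exist, then $\rho_k/2\geq\delta$, and the minimality of $\rho_k$ shows that the sum of $\sigma_\ell^{-2}$ over these pairs is at most $4/\rho_k^2$. If they receive at least half of the weight, the noise term in $\cC_k(p,F')$ is at least $\rho_k^2/16$ by the Cauchy--Schwarz inequality. Otherwise, the other terms add up to at least $\rho_k^2/(8\gamma^2)$. Hence $R_k^{\cen}(F')\geq\rho_k^2/(16\gamma^2)$, and
\begin{equation}\label{eq:rhosum}
\frac1N\sum_k\rho_k^2\leq16\gamma^2\cR_{\cen}.
\end{equation}

\emph{A kernel supported on trees.} We use the greedy rule of Mettu and Plaxton~\cite{mettu}. Scan the agents in increasing order of $\rho_k$, and declare $k$ a root if no earlier root lies within $D$-distance $2\rho_k$. Form a shortest-path forest that joins each agent to a nearest root, and let $t_k$ be the depth of $k$ in hops.

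If $k$ has root $o$, then $D(k,o)\leq2\rho_k$, and $\rho_o\leq3\rho_k$ by~\eqref{eq:radii}. Distinct roots $o,o'$ satisfy $D(o,o')>2\max\{\rho_o,\rho_{o'}\}$. The set $U_o=\{\ell:D(o,\ell)\leq\rho_o\}$ therefore lies in the tree of $o$. With $r_o=\lceil\rho_o/\delta\rceil$, define for every $k$ in this tree
\[
p_{k\ell}(t_k+t_\ell+u)=\frac{\sigma_\ell^{-2}}{r_o\,\mathcal I_o(\rho_o)},\qquad\ell\in U_o,\quad1\leq u\leq r_o .
\]
On the support of these weights, $\|f_k-f_\ell\|\leq5\rho_k$ and $\delta t\leq11\rho_k$. The noise term equals $1/(r_o\mathcal I_o(\rho_o))\leq\rho_o^2\leq9\rho_k^2$. Thus $\cC_k(p,F)\leq155\rho_k^2$, and~\eqref{eq:rhosum} gives $\cC(p,F)\leq2480\gamma^2\cR_{\cen}$.

\emph{Removing the dependence on $F$.} By~\eqref{eq:radii}, only finitely many such kernels arise as $F$ varies. Apply the minimax theorem of Appendix~\ref{app:dual} to distributions over these kernels and to admissible Gram matrices. It yields one distribution for which $\E_p\,\cC(p,F)\leq2480\gamma^2\cR_{\cen}$ for all admissible $F$.

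Draw $p$ from this distribution using the seed. In any environment, the expected centered Gram matrix of $\bw_i^o$ is admissible for each $i$. Averaging~\eqref{eq:upper} over $p$, and applying the lower bound in Theorem~\ref{th:main} to the complete communication graph, gives
\[
\MSD\leq C\gamma^2\cR_{\cen}\leq C\log^3(2N)\,\MSD^\star_{\cen}.
\]

\emph{Messages.} In the tree of $o$, consider the two signals
\[
\sum_{\ell\in U_o}\sigma_\ell^{-2}\bpsi_{\ell,i-t_\ell}\qquad\text{and}\qquad\sum_{\ell\text{ in the tree}}\bw_{\ell,i-t_\ell}.
\]
The root obtains them at time $i$ if every agent adds its own contributions to those received from its children and forwards the two sums. For the kernel $\bar p$, the two sums in~\eqref{eq:alg} at agent $k$ are known scalar multiples of moving averages of past values of these signals, delayed by $t_k$. The moving averages are the same throughout the tree. The root computes them and sends them down, one hop per iteration. Each link thus carries at most two vectors in each direction.

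\section{Proof of Theorem~\ref{th:grid}}\label{app:grid}

\emph{Upper bound.} Given $m$ and $r$, partition the grid into boxes whose sides contain between $m$ and $2m-1$ agents. Let agent $k$ spread its weight uniformly over its box and over the delays $2qr\leq t<(2q+1)r$. This defines a kernel when $r\geq m$, and for every $r\geq1$ in the centralized case.

For $m=1$, we have $\eta(p)=0$. For $m\geq2$, the smallest nonzero Laplacian eigenvalue of a box is at least $4\sin^2(\pi/(4m))\geq1/m^2$. Hence $\eta(p)\leq2m^2\leq8(m-1)^2$. The lag term is at most $(2q+1)^2\delta^2r^{2h}$, and the noise term is at most $\sigma^2/(rm^q)$. Theorem~\ref{th:main} gives the upper bound.

\emph{Lower bound.} Write the minimum in~\eqref{eq:grid} as $8\rho^2$. By Lemma~\ref{lem:bayes}, we may assume $\rho\geq\delta$. Let
\[
r=r(\rho),\qquad m_0=\lceil\rho/\varepsilon\rceil,\qquad m=\min\{m_0,n,r\},
\]
omitting $r$ from the last minimum in the centralized case. At this feasible pair $(m,r)$, the first two terms in~\eqref{eq:grid} add up to at most $5\rho^2$. Hence $\rho^2rm^q\leq\sigma^2$.

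Let $\phi_k$ be the unit vector proportional to
\[
y\mapsto\prod_{a=1}^q\big(1-|y_a-k_a|/m_0\big)_+,\qquad y\in\mathbb{Z}^q .
\]
Each one-dimensional factor has squared norm $(2m_0^2+1)/(3m_0)$, and its difference with its unit shift has squared norm $2/m_0$. Thus $\|\phi_k-\phi_\ell\|^2\leq3/m_0^2$ for neighbors, and $S(\phi)\leq3qN/m_0^2$. A single layer with $\alpha^2=\rho^2/(3q)$ and epoch length $r$ satisfies~\eqref{eq:layers}.

The vectors $\phi_k$ and $\phi_\ell$ are orthogonal if some coordinate of $k-\ell$ has magnitude at least $2m_0$. So at most $(4m)^q$ agents in $\cB_k(r)$ have $\langle\phi_k,\phi_\ell\rangle\neq0$. Taking $v=\phi_k$ in~\eqref{eq:bayes} gives the lower bound $\rho^2/\big(384q(1+4^q)\big)$ in both the distributed and the centralized cases.

\end{document}
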